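\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\hFNP}{\widehat{\mathrm{FNP}}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Exact Boundary of Dual Control\\ Under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual control method of Jeng and Hu retains a prescribed proportion of weak signals by replacing the number of false positives with its mean. Its known guarantees are sufficient conditions based on the mean absolute correlation. We ask where the replacement really starts to work for a given correlation matrix. The answer rests on a finite-sample inequality. For standard normal noise statistics that are jointly Gaussian, with any correlations, and for any threshold $t\ge1$, the number of false positives falls below its mean by a fixed fraction of its mean absolute deviation, with probability at least an absolute constant. We also prove that this deviation varies regularly with the threshold. When the number of signals is known, these facts give every noise correlation matrix one critical threshold. It yields a necessary and sufficient condition for consistency of the estimated false negative proportion. For minimum intensity at least $\log\log p$, where $p$ is the number of variables, it also yields a necessary and sufficient condition for dual control to succeed for all signal means above that minimum and all correlations involving the signals. We determine all limiting phase boundaries. In particular, no Gaussian dependence gives the method a better boundary than independence.
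\end{abstract}

\section{Introduction}

Many effects in genetic association studies and brain imaging are too weak to be identified one at a time. An investigator may still want a list of candidates that contains most of them. Such a list consists mainly of noise. To know how many signals it holds, one must predict its number of false positives with an error much smaller than the number of signals. Correlation among the test statistics makes this prediction delicate.

The dual control method of \citet{JH} predicts the number of false positives by its mean. Suppose that $p$ Gaussian statistics include $p^{1-\gamma}$ signals of intensity at least $\sqrt{2r\log p}$, and that their mean absolute correlation is $p^{-\eta}$. Jeng and Hu give the sufficient condition
\begin{equation}\label{eq:JH}
r>\min\{\gamma,\,2\gamma-\eta\}.
\end{equation}
\citet{JHSL} refine its lower-order term, and \citet{Jeng} gives related conditions for estimating the signal proportion. Under independence, the line $r=2\gamma-1$ goes back to \citet{MR}.

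These results leave open what happens for a given correlation matrix. It is not even clear that there is a boundary, since the prediction might be accurate at one threshold and inaccurate at a higher one. Nor is it clear whether negative correlations can make the count more predictable than it is under independence. The variance, studied by \citet{Owen} and \citet{Efron}, cannot settle these questions, because at high thresholds it can be dominated by rare events. \citet{AS} characterize convergence of the empirical distribution of correlated normal variables, and \citet{DR} obtain its limit laws under conditions on the correlations. Those results concern the bulk of the distribution. At the other extreme, \citet{GS} characterize relative stability of the maximum.

In this paper, we answer these questions for every correlation matrix. The relevant quantity is the mean absolute deviation $D(t)$ of the number of false positives at threshold $t$. Small $D(t)$ is obviously sufficient for accurate prediction. Our main inequality shows that it is necessary: for $t\ge1$, a shortfall of order $D(t)$ occurs with probability bounded away from zero. We then show that $D(t)$ decreases at a rate between the normal tail probability and its square root, up to an arbitrarily small loss in the exponents. Hence there is a sharp transition where $D(t)$ equals the number of signals. The possible limiting boundaries in the $(\gamma,r)$ plane are exactly the positive parts of the curves through $(1,1)$ with slope between $1$ and $2$.

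The main inequality implies that the number of false positives is at most its mean with probability at least an absolute constant. \citet{Feige} proved a bound of this type for sums of independent nonnegative variables. For convex functions of a Gaussian vector, \citet{Kwapien} showed that the median is at most the mean, and \citet{PV} bounded the lower tail. A count of correlated exceedances has neither independent summands nor convexity. Our proof shows that a slightly smoothed count is convex up to an error that is small relative to its own fluctuation. It uses the inequalities of \citet{Ehrhard} and \citet{Harge}, the argument of \citet{PV}, and Gaussian rotations as in \citet{Pisier}. Covariance-free bounds of a different kind, for two-sided statistics, follow from the Gaussian correlation inequality; see \citet{JKW}.

\section{Method and Theory}

Let $(Z_1,\dots,Z_p)\sim N_p(\mu,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is a correlation matrix, possibly singular. The noise variables $j\in I_0$ have $\mu_j=0$ and correlation matrix $\Sigma_0$. The signals $j\in I_1$ have $\mu_j>0$. Their number $s$, with $1\le s<p$, is taken as known. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bP=1-\Phi$. Define
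\[
\mathrm R(t)=\sum_{j=1}^p1\{Z_j>t\},\quad
\FP(t)=\sum_{j\in I_0}1\{Z_j>t\},\quad
\FNP(t)=\frac1s\sum_{j\in I_1}1\{Z_j\le t\}.
\]
The mean of $\FP(t)$ is $\lambda(t)=(p-s)\bP(t)$. For a level $\beta\in(0,1)$, the estimator and threshold of \citet{JH} are
\[
\hFNP(t)=\Big\{1-\frac{\mathrm R(t)-\lambda(t)}s\Big\}_+,\qquad
\hat t=\sup\{t:\hFNP(t)<\beta\}.
\]
Put
\[
\Delta_t=\FP(t)-\lambda(t),\qquad D(t)=E|\Delta_t|.
\]
The function $D$ is positive and continuous, depends only on $\Sigma_0$, and governs the method through the identity
\begin{equation}\label{eq:id}
\hFNP(t)=\{\FNP(t)-\Delta_t/s\}_+ .
\end{equation}

\subsection{False positives under arbitrary covariance dependence}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every correlation matrix $\Sigma_0$ of any size and every $t\ge1$,
\[
P\{\FP(t)\le\lambda(t)-cD(t)\}\ge c
\qquad\text{and}\qquad
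D(t)\ge c\min\{\lambda(t),\sqrt{\lambda(t)}\}.
\]
\end{theorem}

The second bound is the order of $D(t)$ under independence. The first has no counterpart on the other side of the mean: if all noise variables coincide, then $P\{\FP(t)\ge\lambda(t)\}=\bP(t)$. Some restriction on $t$ is needed, since for two noise variables with $Z_2=-Z_1$ we have $P\{\FP(t)\le\lambda(t)\}\to0$ as $t\downarrow0$. Two-sided counts are covered by appending $-Z_j$ to each noise variable $Z_j$.

The next theorem compares different thresholds.

\begin{theorem}\label{thm:reg}
For $0<a<1/2$ and $b>1$, there are positive constants $C_a$ and $c_b$ such that, for every $\Sigma_0$ and $1\le t\le u$,
\begin{equation}\label{eq:reg}
c_b\,e^{-b(u^2-t^2)/2}\le\frac{D(u)}{D(t)}\le C_a\,e^{-a(u^2-t^2)/2}.
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}\label{eq:max}
E\sup_{u\ge t}|\Delta_u|\le C\log(2p)\,D(t).
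\end{equation}
\end{theorem}

Independent variables show that $a$ cannot exceed $1/2$. Identical variables show that $b$ cannot be less than $1$.

\subsection{A necessary and sufficient condition}

Define the critical threshold
\[
\mu_*=\inf\{t\ge1:D(t)\le s\}.
\]
We say that \emph{dual control holds} if, for every $\delta>0$,
\begin{equation}\label{eq:dual}
P\{\FNP(\hat t-)\le\beta+\delta,\ \ \FNP(\hat t)\ge\beta-\delta\}\to1
\qquad\text{as }p\to\infty.
\end{equation}
Thus the set $\{j:Z_j\ge\hat t\}$ misses at most a proportion $\beta+\delta$ of the signals, and any higher threshold misses at least $\beta-\delta$. This is the goal of \citet{JH}, with the slack $\delta$ allowed on both sides. If $s\to\infty$ and there are no ties, it says that $\FNP(\hat t)\to\beta$ in probability.

\begin{theorem}\label{thm:iff}
Fix any sequences $s$ and $\Sigma_0$, indexed by $p$.

(i) Let $t_p\ge1$ be deterministic. Whatever the signals, $\hFNP(t_p)-\FNP(t_p)\to0$ in probability if and only if $D(t_p)/s\to0$. If $\mu_*>1$ for all $p$, this is equivalent to $t_p^2-\mu_*^2\to\infty$.

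(ii) Let $A_p\ge\log\log p$. Dual control holds for every choice of signal means $\mu_j\ge A_p$ and of the correlations involving signals if and only if $A_p-\mu_*\to\infty$.
\end{theorem}

The necessity in (ii) is a worst-case statement over the signals, and its proof uses perfectly correlated signals. Neither part takes a worst case over the noise covariance.

We now turn to the phase diagram. Let $D^\Sigma$ and $\mu_*^\Sigma$ be defined like $D$ and $\mu_*$, but from all $p$ centered variables $Z_j-\mu_j$. For $t\ge1$ we have $|D^\Sigma(t)-D(t)|\le2s\bP(t)\le s/3$. The upper bound in \eqref{eq:reg}, applied to both functions, gives
\begin{equation}\label{eq:full}
|\mu_*^\Sigma-\mu_*|\le C.
\end{equation}
So the location of the signals does not affect the boundary. With $s=p^{1-\gamma}$, put
\[
r_p(\gamma)=(\mu_*^\Sigma)^2/(2\log p),\qquad0<\gamma<1.
\]

\begin{theorem}\label{thm:curves}
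Every sequence of correlation matrices with $p\to\infty$ has a subsequence along which $r_p$ converges pointwise. The possible limits are exactly the functions
\begin{equation}\label{eq:curves}
r_*(\gamma)=\Big(1-\int_\gamma^1\kappa(x)\,dx\Big)_+,\qquad
\kappa:[0,1]\to[1,2]\ \text{measurable}.
\end{equation}
If $p^{-2}\sum_{ij}|\sigma_{ij}|=p^{-\eta+o(1)}$, every limit satisfies
\begin{equation}\label{eq:eta}
\max\{0,\,\gamma-\eta,\,2\gamma-1\}\le r_*(\gamma)\le\min\{\gamma,\,(2\gamma-\eta)_+\}.
\end{equation}
\end{theorem}

The two sides of \eqref{eq:eta} agree when $\eta=0$ or $\eta=1$. In those cases \eqref{eq:JH} is sharp for every matrix. For intermediate $\eta$ it describes only the worst matrices, as Section~\ref{sec:ex} shows.

\subsection{Computational algorithm}

Since $\Delta_t$ is centered, $D(t)$ is twice the expected shortfall. Theorem~\ref{thm:main} says that shortfalls of this order are common, so a short simulation finds them.

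\medskip
\noindent\textbf{Algorithm (critical threshold).}
\begin{enumerate}
\item Draw $N$ independent vectors from $N_p(0,\Sigma)$. Let $R_k(t)$ count the coordinates above $t$ in draw $k$.
\item For integers $t\ge1$, compute $\hat D(t)=2N^{-1}\sum_k\{p\bP(t)-R_k(t)\}_+$.
\item Return the largest integer $\hat\mu$ with $\hat D(\hat\mu)>s$, or $\hat\mu=1$ if there is none.
\end{enumerate}

\begin{proposition}\label{prop:alg}
There are absolute constants $C,c>0$ such that, for all $p,s,\Sigma,N$ and $L>0$,
\[
P(|\hat\mu-\mu_*|>L)\le C(e^{-cL^2}+e^{-cN}).
\]
\end{proposition}

The number of draws needed therefore depends on neither $p$ nor $\Sigma$.

\section{Examples}\label{sec:ex}

For $m$ independent blocks of $k$ identical noise variables, Theorem~\ref{thm:main} and the first two binomial moments give
\begin{equation}\label{eq:block}
D(t)\asymp k\min\Big\{m\bP(t),\sqrt{m\bP(t)}\Big\},\qquad t\ge1.
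\end{equation}
For a union of independent groups, $D$ lies between the maximum and the sum of the groups' values. Fix $0<\eta<1$ and consider two models.
\begin{itemize}
\item Model 1 [Many blocks]: there are $p^\eta$ independent blocks of $p^{1-\eta}$ identical variables. Then $r_*(\gamma)=\min\{\gamma,(2\gamma-\eta)_+\}$.
\item Model 2 [One block]: there is one block of $p^{1-\eta/2}$ identical variables, and the rest are independent. Then $r_*(\gamma)=\max\{0,\gamma-\eta/2,2\gamma-1\}$.
\end{itemize}
Both models have mean absolute correlation of order $p^{-\eta}$. In both, the null count has variance of order $p^{2-\eta}\bP(t)$ at every $t\ge1$. Yet at $\gamma=\eta=1/2$ their boundaries are $1/2$ and $1/4$. Neither $\eta$ nor the order of the variance determines where the method works.

\section{Conclusion and Discussion}

For Gaussian noise and a known number of signals, dual control has a sharp boundary under every correlation matrix, in the sense of Theorem~\ref{thm:iff}. It lies where the mean absolute deviation of the false positive count equals the number of signals. These results describe this method. A procedure that uses $\Sigma$ to remove common factors can have a different boundary.

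We have not optimized the constant in Theorem~\ref{thm:main}, and the proof gives a very small value. Independent variables with $\lambda(t)$ just below $1$ show that
\[
\limsup_{t\to\infty}\ \inf_{\Sigma_0}P\{\FP(t)\le\lambda(t)\}\le1/e .
\]
We do not know whether the limit equals $1/e$.

\section{Appendix}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. The variable $\xi$ is standard normal.

Write $Z_i=\langle\bx,v_i\rangle$ for $i\in I_0$, where $\bx$ is a standard Gaussian vector and the $v_i$ are unit vectors. Sums run over $I_0$. Let $\by,\bw$ be independent copies of $\bx$, and put $Y_i=\langle\by,v_i\rangle$ and $W_i=\langle\bw,v_i\rangle$. For a centered function $F$ of $\bx$, let
\[
\|F\|=E|F|,\qquad[F]=\min_{\ell\ \mathrm{linear}}\|F-\ell\|.
\]
For Lipschitz $f$, let $S_f=\sum_i\{f(Z_i)-Ef(\xi)\}=\int f'(u)\Delta_u\,du$. Since $[\cdot]$ is a seminorm,
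\begin{equation}\label{eq:mink}
[S_f]\le\int|f'(u)|\,[\Delta_u]\,du .
\end{equation}

For a vector $h$, define
\[
Q(h)=\Big(\sum_{ij}\sigma_{ij}^2h_ih_j\Big)^{1/2},\qquad
U(u)=E\,Q\big((1\{Z_i>u\})_i\big).
\]
The quantity $Q(h)$ is the Frobenius norm of $\sum_ih_iv_iv_i^T$. Thus $Q$ is a seminorm. It is increasing on nonnegative vectors, whatever the signs of the correlations. If the functions $k_i$ satisfy $Ek_i(\xi)=E\xi k_i(\xi)=0$, their Hermite expansions give
\begin{equation}\label{eq:herm}
E\Big\{\sum_ik_i(Z_i)\Big\}^2\le Q\Big(\big(\{Ek_i(\xi)^2\}^{1/2}\big)_i\Big)^2.
\end{equation}
In particular, for every real $u$,
\begin{equation}\label{eq:lin}
\Big\|\Delta_u-\phi(u)\sum_iZ_i\Big\|\le Q(\one).
\end{equation}

For $\tau>0$, put
\[
\bx^\pm=\frac{\by\pm\tau\bw}{\sqrt{1+\tau^2}},\qquad
T_\tau f(y)=Ef\Big(\frac{y+\tau\xi}{\sqrt{1+\tau^2}}\Big).
\]
Then $E\{S_f(\bx^+)\mid\by\}=S_{T_\tau f}(\by)$. So smoothing by $T_\tau$ increases neither $\|S_f\|$ nor $[S_f]$. This also holds when $f$ is an indicator.

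Finally, for $t\ge1$ let $g_t$ be the convex $C^1$ function that vanishes on $(-\infty,t]$ and has $g_t''=t^21_{[t,\,t+1/t]}$. Put $B(t)=[S_{g_t}]$.

\subsection{Proof of Theorem \ref{thm:main}}

We use four lemmas, proved in Sections~\ref{sec:l1}--\ref{sec:l4}.

\begin{lemma}\label{lem:cvx}
(a) If $F$ is convex, Lipschitz and centered, then $EF_-^2\le16\|F\|^2$ and $P(F\le-\|F\|/4)\ge2^{-8}$.

(b) If $f,g$ and their derivatives are Lipschitz and $|f''|\le g''$ almost everywhere, then $[S_f]\le C[S_g]$.
\end{lemma}

\begin{lemma}\label{lem:U}
For $0\le t\le u$ and $x=\sqrt{u^2-t^2}$,
\[
\bP(x)\,U(t)\le U(u)\le3\,\bP(x-1)^{1/2}\,U(t).
\]
Also $U(u)\ge\bP(u)Q(\one)$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $u,K\ge1$, $\tau=K/u$ and $\bar u=\sqrt{u^2+K^2}$. Let
\[
f(y)=T_\tau1_{(u,\infty)}(y)=\Phi\{(y-\bar u)/\tau\},
\]
and define $\mathcal E_u$ by
\begin{equation}\label{eq:even}
\tfrac12\{\Delta_u(\bx^+)+\Delta_u(\bx^-)\}=S_f(\by)+\mathcal E_u .
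\end{equation}

(a) Given $\by$, the variable $\mathcal E_u$ has mean zero and variance at most $V^2$, where $V=Q\big((f(Y_i)^{1/2})_i\big)$ satisfies $EV\le C_KU(u)$.

(b) If $u\ge K$, then $[\Delta_u]\le3[S_f]+C_KU(u)$. If $u\le K$, then $[\Delta_u]\le C_KU(u)$.

(c) In both cases, $D(u)\le C_K\{\|S_f\|+U(u)\}$.
\end{lemma}

\begin{lemma}\label{lem:B}
Let $1\le t\le u$, $x=\sqrt{u^2-t^2}$ and $0<a<1/2$. Then
\[
\text{(a) }B(t)\le C(1+x)e^{x^2/2}B(u),\quad
\text{(b) }U(t)\le CB(t),\quad
\text{(c) }[\Delta_u]\le C_ae^{-ax^2/2}B(t).
\]
\end{lemma}

Let $M\ge8$ be a constant to be chosen. Put $\tau=M/t$, $\bar t=\sqrt{t^2+M^2}$ and $f(y)=\Phi\{(y-\bar t)/\tau\}$. Let $g$ agree with $f$ up to its inflection point $\bar t$ and follow the tangent line afterwards. Then $g$ is convex, and $k=g-f$ satisfies $0\le k'\le\tau^{-1}1_{(\bar t,\infty)}$.

We first show that $S_k$ is small relative to $S_g$. Put $t_1=\bar t-\tau/2$ and $z=\tau\bar t$. Since $t\ge1$ and $M\ge8$,
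\[
M\le z\le2M^2,\qquad\max\{t,\bar t/2\}\le t_1\le\bar t,\qquad
1/t_1\le\tau/4,\qquad\bar t^2-t_1^2\ge z/2.
\]
On $[\bar t-\tau/2,\bar t-\tau/4]$ we have $g''\ge c\tau^{-2}$. Hence $g''\ge cz^{-2}g_{t_1}''$ everywhere. Lemma~\ref{lem:cvx}(b) gives the first bound below. The second follows from \eqref{eq:mink} and Lemma~\ref{lem:B}(c) with $a=1/4$:
\[
[S_g]\ge cz^{-2}B(t_1),\qquad
[S_k]\le\frac{CB(t_1)}\tau\int_{\bar t}^\infty e^{-(u^2-t_1^2)/8}\,du\le Cz^{-1}e^{-z/16}B(t_1).
\]
These constants do not depend on $M$. Fix an absolute $M$ so large that $[S_k]\le2^{-13}[S_g]$.

Choose a linear $\ell$ with $\|S_k-\ell\|=[S_k]$. The function $G=S_g-\ell$ is convex and centered, and $\Theta=\|G\|\ge[S_g]$. Lemma~\ref{lem:B}(a,b) and $t_1^2-t^2\le M^2$ now give
\begin{equation}\label{eq:theta}
\|S_f-G\|\le2^{-13}\Theta,\qquad U(t)\le CB(t)\le CB(t_1)\le C\Theta.
\end{equation}
In particular $\Theta>0$. Lemma~\ref{lem:smooth}(c) gives $D(t)\le C\Theta$. Conversely, $D(t)\ge\|S_f\|\ge\Theta/2$, so
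\begin{equation}\label{eq:BD}
U(t)\le CB(t)\le CD(t).
\end{equation}

By Lemma~\ref{lem:cvx}(a), $G(\by)\le-\Theta/4$ with probability at least $2^{-8}$. By Markov's inequality, each of the events $|S_f-G|>\Theta/8$ and $V>C_1\Theta$ has probability at most $2^{-10}$, for a large absolute $C_1$. Thus, with probability at least $2^{-9}$,
\[
S_f(\by)\le-\Theta/8\qquad\text{and}\qquad V\le C_1\Theta.
\]
For such $\by$, Cantelli's inequality gives $P(\mathcal E_t\le\Theta/16\mid\by)\ge(1+256C_1^2)^{-1}$. When this also occurs, \eqref{eq:even} shows that one of $\Delta_t(\bx^\pm)$ is at most $-\Theta/16$. Both have the law of $\Delta_t$. Since $\Theta\ge cD(t)$, the first claim follows.

For the second claim, keeping only the diagonal terms of $Q$ gives $U(t)\ge E\sqrt{\FP(t)}$. If $P\{\FP(t)\ge\lambda(t)/2\}\ge1/2$, then \eqref{eq:BD} gives $D(t)\ge c\sqrt{\lambda(t)}$. Otherwise $D(t)\ge\lambda(t)/4$. \qed

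\subsection{Proof of Lemma \ref{lem:cvx}}\label{sec:l1}

Part (a) follows \citet{PV}. By the inequality of \citet{Ehrhard}, the function $x\mapsto\Phi^{-1}\{P(F\le x)\}$ is concave. So $F$ has the law of $\varphi(\xi)$ for a convex nondecreasing $\varphi$. Since $\varphi(0)$ is a median, $E|\varphi(\xi)-\varphi(0)|\le\|F\|$. It follows that $|\varphi(0)|\le\|F\|$ and $\varphi'(0+)\le\sqrt{2\pi}\|F\|$. The tangent line at zero then gives
\begin{equation}\label{eq:tail}
\varphi(\xi)_-\le(1+3|\xi|)\|F\|.
\end{equation}
This proves the moment bound. Since $EF_-=\|F\|/2$, the Paley--Zygmund inequality gives the probability bound.

For (b), we use the following theorem of \citet{Harge}. If a probability measure $\nu$ has mean zero and a log-concave density with respect to the standard Gaussian measure, then $E_\nu F\le EF$ for every integrable convex $F$.

Let $F_1,F_2$ be centered, convex and Lipschitz. We claim that $[F_1]\le C[F_1+F_2]$. By scaling, it suffices to bound $[F_1]$ when $\|F_1+F_2-\ell\|\le1$ for some linear $\ell$. The function $\ell_1\mapsto Ee^{\ell_1-F_1}$ on linear functions is smooth and coercive. At its minimizer, the measure $\nu$ with Gaussian density proportional to $e^{\ell_1-F_1}$ has mean zero. By \eqref{eq:tail}, Jensen's inequality and Harg\'e's theorem,
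\[
C\ge Ee^{\ell-F_1-F_2}=Ee^{\ell_1-F_1}\;E_\nu e^{\ell-\ell_1-F_2}\ge Ee^{\ell_1-F_1}\ge\tfrac12\|F_1-\ell_1\|.
\]
This proves the claim. Apply it to $F_1=S_{g+f}$ and $F_2=S_{g-f}$, and use $S_f=F_1-S_g$. \qed

\subsection{Proof of Lemma \ref{lem:U}}

The last claim is Jensen's inequality. For the others, assume $u>0$ and put
\[
Z_i=(tY_i+xW_i)/u,\qquad Z_i'=(xY_i-tW_i)/u.
\]
The vectors $Z$ and $Z'$ are independent copies of the noise vector.

If $Y_i>t$ and $W_i>x$, then $Z_i>u$. Hence $P(Z_i>u\mid\by)\ge\bP(x)1\{Y_i>t\}$. Jensen's inequality and the monotonicity of $Q$ give the lower bound.

If $Z_i>u$ and $0\le Z_i'\le1$, then $Y_i>t$ and $W_i>x-1$. Since $P(0\le\xi\le1)>1/3$, the same argument given $Z$ yields
\[
U(u)/3\le E\,Q\big((1\{Y_i>t,\ W_i>x-1\})_i\big).
\]
Given $\by$, the square of the last $Q$ has mean at most $\bP(x-1)Q\big((1\{Y_i>t\})_i\big)^2$. Take square roots and then expectations. \qed

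\subsection{Proof of Lemma \ref{lem:smooth}}

(a) Given $\by$, the variable $\mathcal E_u$ is a sum of centered even functions of the $W_i$, with variances at most $f(Y_i)$. The variance bound is therefore \eqref{eq:herm}.

Lemma~\ref{lem:U} and $1/\bP(x)\le Ce^{x^2}$ give $U(y)\le Ce^{2u(u-y)_+}U(u)$ for every real $y$. For $y<0$, use $U(y)\le Q(\one)$. The function $\sqrt\Phi$ is a distribution function with density at most $Ce^{-z^2/5}$. Since $Q$ is a seminorm,
\[
EV\le\int U(\bar u+\tau z)\,d\sqrt{\Phi(z)}\le CU(u)\int e^{2K|z|-z^2/5}\,dz=C_KU(u).
\]

(b, c) Suppose $u\ge K$, so that $\tau\le1$. The correlation between $\bx^+$ and $\bx^-$ is $(1-\tau^2)/(1+\tau^2)\ge0$. Hence there are three Gaussian vectors $\bx^1,\bx^2,\bx^3$ such that each pair has the law of $(\bx^+,\bx^-)$. For any function $\Psi$, put $P_{jk}=\{\Psi(\bx^j)+\Psi(\bx^k)\}/2$. Then $\Psi(\bx^1)=P_{12}+P_{13}-P_{23}$, and therefore
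\begin{equation}\label{eq:tri}
E|\Psi(\bx)|\le3\,E\big|\tfrac12\{\Psi(\bx^+)+\Psi(\bx^-)\}\big|.
\end{equation}
This holds equally when $\Psi$ takes values in a normed space. Taking $\Psi=\Delta_u-\sqrt{1+\tau^2}\,\ell$ gives
\[
\|\Delta_u-\sqrt{1+\tau^2}\,\ell\|\le3\|S_f-\ell\|+3EV
\]
for every linear $\ell$. This proves both claims.

If $u\le K$, then $Q(\one)\le C_KU(u)$, and (b) follows from \eqref{eq:lin}. Smoothing \eqref{eq:lin} gives $\|S_f-(1+\tau^2)^{-1/2}\phi(u)\sum_iZ_i\|\le Q(\one)$. Together with \eqref{eq:lin} and $\tau\le K$, this proves (c). \qed

\subsection{Proof of Lemma \ref{lem:B}}\label{sec:l4}

We begin with a comparison. For any $\tau>0$,
\begin{equation}\label{eq:second}
(T_\tau g_t)''(y)=\frac{t^2}{1+\tau^2}\,P\Big(t\le\frac{y+\tau\xi}{\sqrt{1+\tau^2}}\le t+\frac1t\Big).
\end{equation}
Take $\tau=L/t$ with $L\ge1$. The event says that $\xi$ lies in an interval of length at least $1/L$, whose left endpoint has absolute value at most $t|y-t|/L+L/2$. So \eqref{eq:second} is at least $c_Lt^2e^{-t^2(y-t)^2/L^2}$. Since $[S_{T_\tau g_t}]\le B(t)$, Lemma~\ref{lem:cvx}(b) gives
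\begin{equation}\label{eq:comp}
|f''(y)|\le t^2e^{-t^2(y-t)^2/L^2}\ \text{ for almost all }y
\quad\Longrightarrow\quad[S_f]\le C_LB(t).
\end{equation}

\emph{Part (a).} If $x\le1$, then $g_t''(y)\le Cu^2e^{-u^2(y-u)^2}$, and \eqref{eq:comp} at level $u$ applies. If $x>1$, use \eqref{eq:second} at level $u$ with $\tau=x/t$. For $y\in[t,t+1/t]$, the interval for $\xi$ has length $1/x$ and lies in $[0,x+1/x]$. Thus $(T_\tau g_u)''\ge cx^{-1}e^{-x^2/2}g_t''$. Apply Lemma~\ref{lem:cvx}(b).

\emph{Part (b).} Let $\tau=1/t$ and $h_i=1\{t<Y_i\le\sqrt{t^2+9}\}$. Lemma~\ref{lem:U} gives
\[
EQ(h)\ge U(t)-U(\sqrt{t^2+9})\ge U(t)/2.
\]
Fix $\by$ with $Q(h)>0$, and set
\[
H=\frac{\sum_ih_iv_iv_i^T}{2Q(h)},\qquad\nu=N(0,I-H).
\]
The matrix $H$ is positive semidefinite with Frobenius norm $1/2$. So the density of $\nu$ with respect to the standard Gaussian measure has second moment $\det(I-H^2)^{-1/2}\le2$.

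Let $\ell$ attain $B(t)$, and regard $F=(S_{g_t}-\ell)(\bx^+)$ as a convex function of $\bw$. When $\bw\sim\nu$, the variance of $W_i$ is $1-v_i^THv_i\in[1/2,1]$. For $\theta\in[1/2,1]$,
\[
\frac d{d\theta}Eg_t\Big(\frac{Y_i+\tau\sqrt\theta\,\xi}{\sqrt{1+\tau^2}}\Big)
=\frac1{2(1+\tau^2)}P\Big(t\le\frac{Y_i+\tau\sqrt\theta\,\xi}{\sqrt{1+\tau^2}}\le t+\frac1t\Big)\ge ch_i.
\]
Indeed, when $h_i=1$ the interval for $\xi$ has length at least $1$ and left endpoint in $[-7,1]$. The linear term has the same mean under both measures, so
\[
E_\bw F-E_\nu F\ge c\sum_ih_iv_i^THv_i=cQ(h)/2.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cvx}(a), the left side is at most
\[
\sqrt2\,\{E_\bw(F-E_\bw F)_-^2\}^{1/2}\le CE_\bw|F|.
\]
Averaging over $\by$ proves (b).

\emph{Part (c).} In this part constants may depend on $a$. Fix $K\ge2$ with $3e^{-aK^2/6}\le1/2$. Put
\[
\omega(y)=e^{-a(y^2-t^2)/2},\qquad\Lambda=\sup_{u\ge t}\,[\Delta_u]/\omega(u).
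\]
The supremum is finite because $D(u)\le2\lambda(u)$. Lemma~\ref{lem:U}, $a<1/2$ and part (b) give $U(u)\le CB(t)\omega(u)$. By Lemma~\ref{lem:smooth}(b), it follows that $[\Delta_u]\le CB(t)\omega(u)$ for $t\le u\le K$.

Now let $u\ge\max\{t,K\}$, and take $\tau,\bar u,f$ as in Lemma~\ref{lem:smooth}. Write $f=f_1+f_2$, where $f_1'(y)=f'(y)\min\{1,t(y-t)_+\}$. Since $f'$ is the $N(\bar u,\tau^2)$ density and $\tau\le1$,
\[
\int f'\omega=\frac{\omega(u)}{\sqrt{1+a\tau^2}}\exp\Big\{-\frac{a(1-a)K^2}{2(1+a\tau^2)}\Big\}\le e^{-aK^2/6}\omega(u).
\]
As $f_1'$ vanishes below $t$, inequality \eqref{eq:mink} gives $3[S_{f_1}]\le\Lambda\omega(u)/2$.

The function $f_2''$ vanishes above $t+1/t$. Below that point, $|f_2''(y)|\le Cu^2e^{-z^2/3}$, where
\[
z=\frac{\bar u-y}\tau\ge\frac{u^2-t^2}{3K}+\frac{1+t(t-y)}K.
\]
Here we used $\sqrt{t^2+K^2}\ge t+1/t$ and $\bar u\le\sqrt2u$. Both terms on the right are nonnegative, and $u^2\le t^2(1+u^2-t^2)$. Hence
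\[
|f_2''(y)|\le C\omega(u)\,t^2e^{-t^2(y-t)^2/(6K^2)}.
\]
By \eqref{eq:comp}, $[S_{f_2}]\le CB(t)\omega(u)$. Lemma~\ref{lem:smooth}(b) now gives $\Lambda\le\Lambda/2+CB(t)$, which proves (c). \qed

\subsection{Proof of Theorem \ref{thm:reg}}

Constants here may depend on $a$ and $b$. Lemma~\ref{lem:B} and \eqref{eq:BD} show that, for $1\le t\le u$,
\begin{equation}\label{eq:nonlin}
[\Delta_u]\le Ce^{-a(u^2-t^2)/2}D(t),\qquad
[\Delta_t]\le Ce^{b(u^2-t^2)/2}D(u).
\end{equation}
It remains to control the linear parts.

\emph{Bounded thresholds.} Put $\Gamma=\|\sum_iZ_i\|+Q(\one)$. By \eqref{eq:lin}, $D(y)\le\Gamma$ for all real $y$. For $1\le y\le t_0$, Lemma~\ref{lem:U} and \eqref{eq:BD} give $Q(\one)\le C_{t_0}D(y)$, and then \eqref{eq:lin} gives $\Gamma\le C_{t_0}D(y)$. So it suffices to prove \eqref{eq:reg} for $t\ge t_0$, with $t_0$ a large constant.

\emph{A differential equation.} Let $\psi(x)=xe^{-x^2/2}$ and $\mathcal L\psi=\psi''-x\psi'$. Both functions are bounded and odd. For a unit vector $e$, put $m_e(y)=E\{\Delta_y\psi(\langle\bx,e\rangle)\}$. Choose $e$ in the direction of a linear function attaining $[\Delta_y]$. Since $E\xi\psi(\xi)>0$, we obtain
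\begin{equation}\label{eq:m}
D(y)\le C[\Delta_y]+C\sup_e|m_e(y)|.
\end{equation}
Write $m=m_e$ and $\chi(z)=\sum_iE\{\psi(\langle\bx,e\rangle)\mid Z_i=z\}$. Then $m(y)=\int_y^\infty\chi\phi$, so
\[
m''(y)+ym'(y)=-\chi'(y)\phi(y)=\int_y^\infty(\mathcal L\chi)\phi=E\{\Delta_y\,\mathcal L\psi(\langle\bx,e\rangle)\}.
\]
The last step holds because $\mathcal L$ commutes with Gaussian conditional expectation, both being diagonal in the Hermite basis. Consequently
\begin{equation}\label{eq:ode}
|m(y)|+|m''(y)+ym'(y)|\le CD(y).
\end{equation}

\emph{Upper bound.} Let $\omega(y)=e^{-a(y^2-t^2)/2}$ and $\Lambda=\sup_{y\ge t}D(y)/\omega(y)<\infty$. On $[t,\infty)$ we have $\omega''+y\omega'\le-a(1-a)t^2\omega$. By \eqref{eq:ode}, for a large $C$ the functions
\[
w=C\{D(t)+\Lambda/t^2\}\omega\pm m
\]
satisfy $w''+yw'\le0$, $w(t)\ge0$ and $w(\infty)=0$. They are therefore concave functions of $\bP(y)$, and so nonnegative. With \eqref{eq:nonlin} and \eqref{eq:m}, this gives $\Lambda\le CD(t)+C\Lambda/t_0^2$. Taking $t_0$ large proves the upper bound.

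\emph{Lower bound.} Now let $\omega(y)=e^{b(u^2-y^2)/2}$ and $\Lambda=\max_{t_0\le y\le u}D(y)/\omega(y)$. By \eqref{eq:ode},
\[
|(m'e^{y^2/2})'|\le CD(y)e^{y^2/2}.
\]
On $[u,u+1/u]$ we have $D\le CD(u)$ by the upper bound. The mean value theorem gives a point of this interval where $|m'|\le CuD(u)$. Integrating the last display back to $u$ shows that $|m'(u)|\le CuD(u)$. Integrating further, for $t_0\le y\le u$,
\[
|m'(y)|\le CuD(u)e^{(u^2-y^2)/2}+\frac{C\Lambda\omega(y)}{(b-1)y}
\le C\{D(u)+\Lambda/t_0^2\}\,y\,\omega(y).
\]
The second step uses $u\le y\sqrt{1+u^2-y^2}$. One more integration gives $|m(y)|\le C\{D(u)+\Lambda/t_0^2\}\omega(y)$. By \eqref{eq:nonlin} and \eqref{eq:m}, $\Lambda\le CD(u)+C\Lambda/t_0^2$. This completes the proof of \eqref{eq:reg}.

\emph{Maximal inequality.} Fix $\tau=1/t$, and use the decomposition \eqref{eq:even} with this one $\tau$ for all $u\ge t$. By \eqref{eq:tri} in the supremum norm, it suffices to bound the expected supremum of each of its two terms.

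The first term is the integral of $\Delta_y(\by)$ against a normal density with standard deviation $1/t$ and mean at least $t$. Its expected supremum is at most
\[
\int D(y)\,t\,\phi\{t(t-y)_+\}\,dy.
\]
By \eqref{eq:reg} with $b=2$, the symmetry $D(-y)=D(y)$, and the bound $D(y)\le\Gamma\le CD(1)$, we have $D(y)\le Ce^{2t(t-y)}D(t)$ for all $y\le t$. For $y\ge t$, use the upper bound in \eqref{eq:reg}. The integral is thus at most $CD(t)$.

For the second term, condition on $\by$. Then $\mathcal E_u$ is the difference of two nonincreasing functions of $u$, the second being the continuous function $J(u)=\sum_iP(\langle\bx^+,v_i\rangle>u\mid\by)$. Choose $k$ with $p\le2^k<2p$. Divide $(t,\infty)$ into $2^k$ intervals on which $J$ decreases equally. The supremum of $|\mathcal E_u|$ exceeds its maximum over the endpoints by at most $J(t)/p$.

For an interval $I$, let $\mathcal E(I)$ be the increment of $\mathcal E$ and let $p_{iI}=P(\langle\bx^+,v_i\rangle\in I\mid\by)$. For any partition of $(t,\infty)$, inequality \eqref{eq:herm} and the Cauchy--Schwarz inequality give
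\[
\sum_IE\{\mathcal E(I)^2\mid\by\}\le\sum_{ij}\sigma_{ij}^2\sum_I\sqrt{p_{iI}p_{jI}}\le V^2,
\]
where $V$ is as in Lemma~\ref{lem:smooth} at level $t$ with $K=1$. The value at an endpoint is a sum of at most one increment from each of the $k+1$ dyadic partitions. Hence
\[
E\sup_{u\ge t}|\mathcal E_u|\le(k+1)EV+\bP(t)\le C\log(2p)D(t),
\]
by \eqref{eq:BD} and the second claim of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

(i) By \eqref{eq:id}, $|\hFNP(t)-\FNP(t)|\le|\Delta_t|/s$, with equality when $\Delta_t\le0$. Markov's inequality gives sufficiency, and Theorem~\ref{thm:main} gives necessity. If $\mu_*>1$, then $D(\mu_*)=s$, and the last assertion follows from \eqref{eq:reg}.

(ii) Suppose $A_p-\mu_*\to\infty$, and let $t=(A_p+\mu_*)/2$. Then $E\,\FNP(t)\le\bP(A_p-t)\to0$. Put $\epsilon=\sup_{u\ge t}|\Delta_u|/s$. Since $t^2-\mu_*^2\ge A_p(A_p-\mu_*)/4$ and $A_p\ge\log\log p$, Theorem~\ref{thm:reg} gives
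\[
E\epsilon\le C\log(2p)\,e^{-A_p(A_p-\mu_*)/32}\to0.
\]
So $\hFNP(t)<\beta$ with probability tending to one. On this event, right continuity gives $\hat t>t$ and $\hFNP(\hat t)\ge\beta$, and $\hFNP<\beta$ along a sequence increasing to $\hat t$. By \eqref{eq:id}, $\FNP(\hat t)\ge\beta-\epsilon$ and $\FNP(\hat t-)\le\beta+\epsilon$. This proves \eqref{eq:dual}.

Conversely, suppose $A_p\le\mu_*+L$ along a subsequence, for a constant $L>0$. Then $\mu_*\to\infty$, and eventually $D(\mu_*)=s$. Let all signal statistics equal $\zeta=\mu_*+L+\xi$, with $\xi$ independent of the noise. With a fixed positive probability, $\zeta\in[\mu_*-2,\mu_*-1]$. By \eqref{eq:reg}, $D/s\to\infty$ uniformly on this interval. Theorem~\ref{thm:main} therefore shows that $P(\Delta_\zeta\le-2s)$ is bounded away from zero.

Almost surely no noise variable equals $\zeta$. On the event $\Delta_\zeta\le-2s$, we then have $\hFNP>1$ in a neighborhood of $\zeta$, so $\hat t\ne\zeta$. If $\hat t>\zeta$, then $\FNP(\hat t-)=1$. If $\hat t<\zeta$, then $\FNP(\hat t)=0$. Thus \eqref{eq:dual} fails for $\delta<\min\{\beta,1-\beta\}$. \qed

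\subsection{Proof of Theorem \ref{thm:curves}}

For $q\in[0,1]$, let $t_q=\max\{1,\sqrt{2q\log p}\}$ and define $e_p(q)$ by $D^\Sigma(t_q)=p^{1-e_p(q)}$. Theorem~\ref{thm:main} and $D^\Sigma\le2p\bP$ give $e_p(1)\to1$. By \eqref{eq:reg}, uniformly in $q\le q'$,
\[
a(q'-q)-o(1)\le e_p(q')-e_p(q)\le b(q'-q)+o(1)
\]
for every $a<1/2$ and $b>1$. A subsequence of $e_p$ therefore converges uniformly to a function $e$ with $e(1)=1$ and all difference quotients in $[1/2,1]$. Along it,
\[
r_p(\gamma)\to\inf\{q\ge0:e(q)\ge\gamma\},
\]
and this function has the form \eqref{eq:curves}.

Conversely, given $\kappa$, let $e$ be the restriction to $[0,1]$ of the inverse of $\gamma\mapsto1-\int_\gamma^1\kappa$. Then $e(q)\ge q$. Let $J=\lceil\log p\rceil$ and $q_j=j/J$. For $0\le j<J$, form a group of $\lfloor p^{q_j}\rfloor$ blocks, each consisting of $\lfloor p^{1-e(q_j)}/(2J)\rfloor$ identical variables. This uses at most $p/2$ variables. The remaining variables are singletons and form group $J$. Make all blocks independent.

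By \eqref{eq:block}, group $j$ contributes at most $p^{1-d_j(q)+o(1)}$ to $D^\Sigma(t_q)$, where
\[
d_j(q)=e(q_j)+\max\{q-q_j,\,(q-q_j)/2\}\ge e(q).
\]
For fixed $q<1$, the group with $q_j$ nearest to $q$ contributes $p^{1-e(q)+o(1)}$. Hence $e_p\to e$, and the prescribed curve is attained.

For \eqref{eq:eta}, the form \eqref{eq:curves} already gives $(2\gamma-1)_+\le r_*(\gamma)\le\gamma$. The Hermite expansion gives $D^\Sigma(t)^2\le\bP(t)\sum_{ij}|\sigma_{ij}|$. So $e(q)\ge(q+\eta)/2$, and $r_*(\gamma)\le(2\gamma-\eta)_+$. Finally, Lemma~\ref{lem:U} and \eqref{eq:BD}, applied to $\Sigma$, give
\[
D^\Sigma(1)\ge c\Big(\sum_{ij}\sigma_{ij}^2\Big)^{1/2}\ge\frac cp\sum_{ij}|\sigma_{ij}|.
\]
Thus $e(q)\le e(0)+q\le\eta+q$, and $r_*(\gamma)\ge\gamma-\eta$. \qed

\subsection{Proof of Proposition \ref{prop:alg}}

By \eqref{eq:full}, we may replace $\mu_*$ by $\mu=\mu_*^\Sigma$. We may also assume that $L$ exceeds a large absolute constant. Since $E\hat D=D^\Sigma$, Markov's inequality and \eqref{eq:reg} give
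\[
P(\hat\mu>\mu+L)\le\sum_{t\in\mathbb N,\ t>\mu+L}D^\Sigma(t)/s\le Ce^{-cL^2}.
\]
The event $\hat\mu<\mu-L$ is possible only if $\mu-L>1$. In that case put $t=\lceil\mu-L\rceil$. By \eqref{eq:reg}, $D^\Sigma(t)\ge cs\,e^{(L-1)^2/8}$. Theorem~\ref{thm:main} and the binomial Chernoff bound show that $\hat D(t)\ge cD^\Sigma(t)>s$ with probability at least $1-e^{-cN}$. On this event $\hat\mu\ge\mu-L$. \qed

\end{document}
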